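# Learning Graph Patterns Against a Fixed Negative Example: A Dichotomy for Graphs Without Sources or Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given directed graphs marked as positive examples and one marked as negative, the *satisfiability* problem asks whether some graph pattern embeds in every positive example and not in the negative one. We study this problem for unlabeled (wildcard) patterns and non-injective embeddings. The negative example is a fixed graph $H$, and the number of positive examples is unbounded.

We classify the problem for every $H$ without sources or sinks. It is in PTIME if the core of $H$ is a disjoint union of directed cycles, and coNEXPTIME-complete otherwise. Thus, the dichotomies of Hell and Nešetřil and of Barto, Kozik and Niven extend from matching a pattern to learning one, and the two sides become unconditionally distinct. Hardness also holds for every loopless $H$ that contains a strongly connected aperiodic subgraph. In all of these hard cases, the smallest satisfying pattern can have size exponential in the number of examples. The main tool is a strengthening of the loop lemma of universal algebra to operations that change along a walk.

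**Keywords and phrases** graph patterns, learning, examples, product homomorphism problem, dichotomy

## 1 Introduction

A query over graph data is often easier to illustrate than to write down. Cohen and Weiss [11] studied the setting in which a user marks some graphs as positive and others as negative, and a system must find a tree pattern that agrees with the marks. They determined the complexity of this task in many settings. They set aside patterns with cycles, observing that one positive and one negative example already encode graph homomorphism.

Sometimes, however, only a cycle can separate the examples. Suppose that the labels are identifiers that differ between examples, so that a pattern must consist of wildcards. If every node of the negative example has an incoming and an outgoing edge, then every such tree embeds in it. Graphs of this kind are called *smooth*. We ask which smooth negative examples allow graph patterns to be learned efficiently.

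▶ **Example 1.** Let $C_n$ be the directed cycle of length $n$, and take $C_6$ as the negative example. The positive example $C_2$ can be separated from it by the pattern $C_2$, and similarly for $C_3$. No pattern works for both, since a pattern that embeds in $C_2$ and in $C_3$ also embeds in $C_6$. Hence, positive examples cannot be treated one at a time.

When the negative example is a directed cycle, this interaction is arithmetical, and we decide satisfiability in polynomial time. Now take $C_3$ and add the reverse of one edge. Against this negative example, with three nodes and four edges, we show that satisfiability is coNEXPTIME-complete.

With one positive example, satisfiability against a fixed graph $H$ is the complement of the constraint satisfaction problem CSP($H$). Hell and Nešetřil [17] classified CSP($H$) for symmetric graphs, and Barto, Kozik and Niven [6] did so for all smooth graphs. With many positive examples, the question becomes whether their product, which has exponential size, maps to $H$.

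NP-hardness of CSP($H$) does not simply scale up to products, because gadget reductions do not commute with them. A product also pairs unrelated parts of different gadgets, and these pairs must be mapped to $H$ as well. The obstacle is real. A product of *undirected* graphs is 3-colorable exactly when some factor is [13], so that problem remains in NP.

Our main contribution is to overcome this obstacle for directed positive examples, for all smooth $H$ at once. The boundary of [6] turns out to separate PTIME from coNEXPTIME-completeness (Theorem 3). The lower bound extends to many graphs that are not smooth (Theorem 5), and comes with an exponential lower bound on pattern size (Theorem 10). Table 1 summarizes the complexity results.

## 2 Related Work

Earlier work relevant to this paper comes from three areas.

**Learning Queries from Examples.** Willard [23] proved that deciding whether a product of structures maps to a target structure is NEXPTIME-complete. Ten Cate and Dalmau [8] showed that this holds for directed graphs, and our reduction starts from their theorem. Later work considered relaxations [1] and extremal fitting queries [9]. The lower bounds of [8, 23] use targets designed for the reduction. In our setting the target is prescribed, and we know of no earlier classification by the target.

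**Constraint Satisfaction.** The algebraic heart of [6] is the *loop lemma*. Our Theorem 7 strengthens it. Its proof follows the outline of the absorption proof of Barto and Kozik [5], as presented by Brady [7]. We also borrow central relations and projective sets [3, 25], the latter being a form of the cube term blockers of [18]. Definitions that keep track of levels along walks appear in [2]. What we add is a choice of coordinate that persists between different levels, even when each level uses a different operation.

**Products of Graphs.** A graph $H$ is *multiplicative* if a product maps to $H$ only when some factor does. Hedetniemi conjectured that cliques are multiplicative among undirected graphs, and Shitov [21] refuted this; see [24] for a survey. For directed graphs, counterexamples are much older [19], and further results appear in [12, 22]. Non-multiplicativity does not imply hardness, as $C_6$ shows.

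Our polynomial case rests on the analysis of products of oriented cycles in [16]. Our window graphs combine iterated arc graphs [19] with the interleaved adjoints of [14].

## 3 Definitions

**Graphs and Examples.** Graphs are finite, nonempty and directed, and may have loops. We write $D[C]$ for the subgraph of $D$ induced by a set $C$.

A *walk* follows edges forwards. An *oriented walk* may also follow them backwards, and its *net length* is the number of forward steps minus the number of backward steps. Connectivity and components refer to oriented walks. The *algebraic length* of a connected graph is the greatest common divisor of the net lengths of its closed oriented walks.

A graph is *smooth* if it has no sources and no sinks. The *smooth part* of a graph is induced by the nodes that lie on two-way infinite walks; it may be empty. A graph is *primitive* if, for every sufficiently large $n$, there is a walk of length $n$ from every node to every node. Equivalently, it is strongly connected and aperiodic.

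**Patterns and Embeddings.** A *pattern* is a graph, all of whose nodes are regarded as wildcards. An *embedding*, or homomorphism, is a map on nodes that preserves edges. We write $P\to G$ if there is one from $P$ to $G$. A connected graph maps to $C_n$ exactly when $n$ divides its algebraic length.

A graph is a *core* if all its endomorphisms are automorphisms. Every graph $H$ retracts onto a core, which is unique up to isomorphism. The same patterns embed in $H$ and in its core.

The *product* $G_1\times\dots\times G_m$ has all tuples of nodes as its nodes. Two tuples are joined by an edge when they are so joined in every coordinate.

**Problems of Interest.** Fix a graph $H$, the negative example.

▶ **Problem 1** (Satisfiability against $H$, written Sat($H$))**.** Given graphs $G_1,\dots,G_m$, decide whether there is a pattern $P$ with $P\to G_i$ for all $i$ and $P\not\to H$.

A pattern embeds in all the $G_i$ exactly when it embeds in their product. This gives the following standard fact.

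▶ **Proposition 2.** *A satisfying pattern exists if and only if $G_1\times\dots\times G_m\not\to H$. In particular, Sat($H$) is in coNEXPTIME.*

In the terminology of [10], the complement of Sat($H$) asks whether $H$ is *certainly* positive given $G_1,\dots,G_m$. Our results therefore also apply to certain answers from positive examples alone.

## 4 Datasets with a Fixed Negative Example

We now state the dichotomy and the results from which it follows. We explain the idea of each result here, and give the longer proofs in the appendix.

▶ **Theorem 3.** *Let $H$ be smooth. If the core of $H$ is a disjoint union of directed cycles, then Sat($H$) is in PTIME. Otherwise, Sat($H$) is coNEXPTIME-complete.*

**Table 1** Complexity of Sat($H$), for directed positive examples and unlabeled patterns.

| | Negative example $H$ | Complexity |
|---|---|---|
| 1.1 | core is a disjoint union of directed cycles | PTIME (Thm. 4) |
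| 1.2 | smooth, and not as in 1.1 | coNEXPTIME-complete (Thm. 3) |
| 1.3 | symmetric and bipartite, with an edge | PTIME (Thm. 4) |
| 1.4 | symmetric, loopless and not bipartite | coNEXPTIME-complete (Cor. 6) |
| 1.5 | loopless, with a primitive subgraph | coNEXPTIME-complete (Cor. 6) |

**Polynomial Cases.** We begin with the tractable side. A loop counts as a cycle of length 1.

▶ **Theorem 4.** *If the core of $H$ is a disjoint union of directed cycles, then Sat($H$) is in PTIME.*

The answer depends only on the algebraic lengths of the components of the examples. For fixed $H$, these fall into boundedly many relevant classes (Appendix A).

**Intractable Cases.** Call a smooth connected graph of algebraic length $\ell$ *tangled* if it has no closed walk of length $\ell$.

▶ **Theorem 5.** *If the smooth part of the core of $H$ has a tangled component, then Sat($H$) is coNEXPTIME-complete.*

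Theorems 4 and 5 imply Theorem 3. The core of a smooth graph is a homomorphic image of it, and is therefore smooth. Suppose that a component $K$ of the core has algebraic length $\ell$ and is not tangled. Then $K\to C_\ell\to K$. The composite is an automorphism of $K$, so $K$ is a directed cycle.

▶ **Corollary 6.** *If $H$ is loopless and has a smooth connected subgraph of algebraic length 1, then Sat($H$) is coNEXPTIME-complete.*

Indeed, the image of this subgraph in the core lies in a component of the smooth part. That component has algebraic length 1 and no loop, so it is tangled.

The proof of Theorem 5 has three steps. The first finds, in any tangled graph, information that can be carried along a walk.

Let $D=(V,E)$ be a graph. A map $\varphi:V^n\to V$ is *idempotent* if $\varphi(a,\dots,a)=a$ for all $a$. An $n$-ary *layered operation* of $D$ is a sequence $f=(f_j)_{j\in\mathbb Z}$ of idempotent maps $V^n\to V$ such that, for every level $j$,

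$$(a_1,b_1),\dots,(a_n,b_n)\in E\quad\Longrightarrow\quad (f_j(\bar a),f_{j+1}(\bar b))\in E. \tag{1}$$

The maps $f_j$ are called *layers*. Layered operations include the projections. They are closed under shifting the levels and under levelwise composition.

A *selector of period $d\ge1$* assigns to every $n$-ary layer $\varphi$, for every $n$, a coordinate $\xi(\varphi)\in\{1,\dots,n\}$, so that:

- **(S1)** $\xi(f_0)=\xi(f_d)$ for every layered operation $f$;
- **(S2)** if $\psi(x_1,\dots,x_k)=\varphi(x_{\pi(1)},\dots,x_{\pi(n)})$, then $\xi(\psi)=\pi(\xi(\varphi))$.

▶ **Theorem 7.** *If the smooth part of $D$ has a tangled component, then $D$ has a selector.*

If one allows only constant sequences $f$, this is a form of the loop lemma. Allowing all sequences has two benefits. Condition (S2) yields Boolean gadgets that are divided into levels, and condition (S1) lets a gadget compare bits that are $d$ levels apart. The proof is in Appendix B.

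The second step uses a selector to simulate an arbitrary target, even one of exponential size. A Boolean circuit with $2n$ inputs *describes* the graph on $\{0,1\}^n$ whose edges are the accepted pairs.

The simulation is sound only up to a bounded amount of context. Write $Y\to_r Q$ if there is a map $\nu$ from the walks of length $2r$ in $Y$ to the nodes of $Q$ such that

$$\big(\nu(y_{-r},\dots,y_r),\ \nu(y_{-r+1},\dots,y_{r+1})\big)$$

is an edge of $Q$ for every walk $y_{-r},\dots,y_{r+1}$. Let $TT_N$ be the transitive tournament on $N$ nodes.

▶ **Theorem 8.** *Let $B$ be a core with a selector. There are constants $r,N$ and a polynomial-time operation $W$ on graphs, with $W(Y\times Y')\cong W(Y)\times W(Y')$, for which the following holds. From a circuit describing a graph $Q$, one can compute in polynomial time a graph $T$ such that, for every $Y$:*

1. *if $Y\to Q$, then $W(Y)\times T\to B$;*
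2. *if $Y$ is primitive and contains $TT_N$, and $W(Y)\times T\to B$, then $Y\to_r Q$.*

All gadgets are placed in the single example $T$, so they are never multiplied with one another. A node of $W(Y)$ is a short sequence of nodes of $Y$. The level of a gadget node determines which entries of this sequence it reads. Thus, every way of aligning a gadget with $W(Y)$ expresses an intended constraint (Appendix C).

The third step shows that bounded context does not make the product problem easier (Appendix D).

▶ **Theorem 9.** *Fix $r$ and $N$. From graphs $A_0,A_1,\dots,A_m$, one can compute in polynomial time primitive graphs $Y_1,\dots,Y_m$, each containing $TT_N$, and a circuit describing a graph $Q$, such that for $A=A_1\times\dots\times A_m$ and $Y=Y_1\times\dots\times Y_m$:*

1. *if $A\to A_0$, then $Y\to Q$;*
2. *if $Y\to_r Q$, then $A\to A_0$.*

**Proof of Theorem 5.** We use the following result of ten Cate and Dalmau [8] (Theorem 1(3) of the arXiv note): given directed graphs $A_0,\dots,A_m$, it is NEXPTIME-hard to decide whether $A_1\times\dots\times A_m\to A_0$.

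Let $B$ be the core of $H$. It has a selector by Theorem 7. Take $r,N,W$ from Theorem 8, apply Theorem 9, and compute $T$ from the circuit. The product $Y$ is primitive and contains a diagonal copy of $TT_N$. Hence

$$A\to A_0\quad\Longleftrightarrow\quad W(Y_1)\times\dots\times W(Y_m)\times T\to H.$$

Proposition 2 completes the proof. ◀

▶ **Remark.** The lower bound carries over to the uniquely labeled directed datasets of [11], for which satisfiability by tree patterns is NP-complete. Let $H$ be a uniquely labeled core covered by Theorem 5, and let the label $l$ of a node $o$ be the only distinguished label. Allow graph patterns with labels, wildcards and one output node.

The graph $T$ contains a copy of $H$. Give the label $l$ to the copy of $o$ and to one node of each $W(Y_i)$, and give all other nodes fresh labels. A pattern matching all positive examples can then use only $l$ and wildcards. The homomorphism built for Theorem 8(1) sends the tuple of $l$-labeled nodes to $o$. Hence, the same reduction proves coNEXPTIME-hardness.

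## 5 The Size of Satisfying Patterns

Whenever a dataset is satisfiable, the product of its positive examples is a satisfying pattern. In the hard cases, exponential size cannot be avoided.

▶ **Theorem 10.** *Let $H$ be as in Theorem 5. For every $m$ there is a satisfiable instance of Sat($H$), with $m+1$ positive examples and size polynomial in $m$, for which every satisfying pattern has $\Omega(3^m)$ nodes.*

As in [11, Example 4], the growth comes from cycles of distinct prime lengths. We show that our reduction preserves it for every such $H$ (Appendix D).

## 6 Conclusion

We classified satisfiability of unlabeled graph patterns, over directed examples, against every fixed smooth negative example. Directed cycles account for all of the tractable cases. Every other smooth negative example is as hard as the unrestricted problem.

The classification does not cover all graphs. In particular, Theorem 5 says nothing about acyclic negative examples. If CSP($H$) is in PTIME, then Sat($H$) is in EXPTIME, and it is natural to ask whether Sat($H$) is coNEXPTIME-complete for every $H$ on the hard side of the CSP dichotomy. It would also be useful to have a similar classification for patterns of bounded treewidth, which lie between the tree patterns of [11] and the patterns studied here.

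## References

1. P. Barceló and M. Romero. The complexity of reverse engineering problems for conjunctive queries. In *ICDT*, 2017.
2. L. Barto, B. Bodor, M. Kozik, A. Mottet, and M. Pinsker. Symmetries of graphs and structures that fail to interpret a finite thing. In *LICS*, 2023.
3. L. Barto, Z. Brady, A. Bulatov, M. Kozik, and D. Zhuk. Minimal Taylor algebras as a common framework for the three algebraic approaches to the CSP. In *LICS*, 2021.
4. L. Barto, J. Bulín, A. Krokhin, and J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM*, 68(4), 2021.
5. L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Log. Methods Comput. Sci.*, 8(1), 2012.
6. L. Barto, M. Kozik, and T. Niven. The CSP dichotomy holds for digraphs with no sources and no sinks. *SIAM J. Comput.*, 38(5), 2009.
7. Z. Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.
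8. B. ten Cate and V. Dalmau. The product homomorphism problem and applications. In *ICDT*, 2015. See also their earlier note, arXiv:1212.3534.
9. B. ten Cate, V. Dalmau, M. Funk, and C. Lutz. Extremal fitting problems for conjunctive queries. In *PODS*, 2023.
10. S. Cohen and Y. Y. Weiss. Certain and possible XPath answers. In *ICDT*, 2013.
11. S. Cohen and Y. Y. Weiss. Learning tree patterns from example graphs. In *ICDT*, 2015.
12. S. S. Das, M. Mühlenthaler, S. Sen, and T. Suzan. On multiplicativity of directed graphs. arXiv:2607.12506, 2026.
13. M. El-Zahar and N. Sauer. The chromatic number of the product of two 4-chromatic graphs is 4. *Combinatorica*, 5(2), 1985.
14. J. Foniok, J. Nešetřil, and C. Tardif. Interleaved adjoints of directed graphs. *European J. Combin.*, 32, 2011.
15. J. E. Goodman, J. Pach, and C. K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. *Amer. Math. Monthly*, 96, 1989.
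16. R. Häggkvist, P. Hell, D. J. Miller, and V. Neumann-Lara. On multiplicative graphs and the product conjecture. *Combinatorica*, 8, 1988.
17. P. Hell and J. Nešetřil. On the complexity of $H$-coloring. *J. Combin. Theory Ser. B*, 48, 1990.
18. P. Marković, M. Maróti, and R. McKenzie. Finitely related clones and algebras with cube terms. *Order*, 29, 2012.
19. S. Poljak and V. Rödl. On the arc-chromatic number of a digraph. *J. Combin. Theory Ser. B*, 31, 1981.
20. T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.
21. Y. Shitov. Counterexamples to Hedetniemi's conjecture. *Ann. of Math.*, 190, 2019.
22. C. Tardif. Hedetniemi's conjecture and dense Boolean lattices. *Order*, 28, 2011.
23. R. Willard. Testing expressibility is hard. In *CP*, 2010.
24. X. Zhu. A survey on Hedetniemi's conjecture. arXiv:2502.16078, 2025.
25. D. Zhuk. Strong subalgebras and the constraint satisfaction problem. *J. Mult.-Valued Logic Soft Comput.*, 36, 2021.

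## A Proof of Theorem 4

The next lemma is known from work on multiplicative cycles [16]. We include a proof by the mountain-climbing parity argument [15].

▶ **Lemma 11.** *If $G$ and $G'$ have closed oriented walks of net lengths $a,b\ge1$, then $G\times G'$ has one of net length $n=\operatorname{lcm}(a,b)$.*

**Proof.** Repeat the two walks so that both have net length $n$, and let them have $p$ and $p'$ steps. Extend them periodically in both directions. Let $u,u':\mathbb Z\to\mathbb Z$ be their height functions, which rise by 1 on forward steps and fall by 1 on backward steps.

Form an undirected graph on the pairs $(i,j)$ with $u(i)=u'(j)$, joining two pairs when they differ by $\pm1$ in each coordinate. A path in this graph gives an oriented walk in $G\times G'$ whose net length is the change in height.

For $s\in\{0,n\}$, let $P_s$ be the pair of last positions at height $s$. Then $P_n=P_0+(p,p')$, so it suffices to connect $P_0$ to $P_n$. Choose $M$ above all heights attained up to the positions in $P_n$, and let $R$ be the pair of first positions at height $M$.

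Restrict the graph to the rectangle with corners $P_s$ and $R$. The heights $s$ and $M$ occur there only at these corners, which have degree 1. Any other pair has degree $\alpha\alpha'+(2-\alpha)(2-\alpha')$, where $\alpha,\alpha'$ count the higher neighbors of its two positions. This number is even. Hence, both $P_0$ and $P_n$ are connected to $R$. ◀

Let the core of $H$ consist of cycles of lengths $n_1,\dots,n_t$. First consider connected graphs $K_1,\dots,K_m$ of algebraic lengths $\ell_1,\dots,\ell_m$. Let $\ell$ be their least common multiple, taken to be 0 if some $\ell_i$ is 0.

Every closed oriented walk in $\prod_i K_i$ has net length a multiple of $\ell$. So the product maps to $H$ if some $n_j$ divides $\ell$. Otherwise $\ell\ge1$, and Lemma 11 gives a closed oriented walk of net length $\ell$, which maps to no $C_{n_j}$.

Thus, $\prod_iG_i\to H$ exactly when every choice of one component from each $G_i$ gives a value $\ell$ divisible by some $n_j$. Put $n=\operatorname{lcm}(n_1,\dots,n_t)$. Only $\gcd(\ell,n)=\operatorname{lcm}_i\gcd(\ell_i,n)$ matters. We compute its possible values by processing the examples in turn, maintaining a set of divisors of $n$. ◀

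## B Proof of Theorem 7

In a smooth graph, let $\approx_k$ be the least equivalence relation that relates any two nodes having walks of length $k$ to a common node.

▶ **Lemma 12.** *Let $D$ be smooth and connected, of algebraic length $\ell$. For all large $k$, the relation $\approx_k$ has the same $\ell$ classes $V_0,\dots,V_{\ell-1}$, and every edge leads from some $V_i$ to $V_{i+1 \bmod \ell}$.*

**Proof.** The relations increase with $k$, and so stabilize at some $\approx$. Suppose that $(a,a')$ and $(b,b')$ are edges and $a'\approx_k b'$. Since every node has a predecessor, $a\approx_{k+1}b$. Hence, each $\approx$-class has exactly one predecessor class. Each class also has a successor, so the classes form a single directed cycle, of some length $\ell'$.

Clearly $\ell'$ divides $\ell$. A walk of length $\ell'$ returns to its class, and equivalent nodes are joined by an oriented walk of net length 0. So $\ell$ divides $\ell'$. ◀

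Let $D=(V,E)$. For $C\subseteq V$, let $C^+$ and $C^-$ be the sets of successors and predecessors of nodes in $C$. Call $C$ *closed* if every layer maps tuples over $C$ into $C$.

Singletons are closed, and so are intersections of closed sets. By (1), if $C$ is closed then so are $C^+$ and $C^-$. It follows that the smooth part is closed, since it is obtained from $V$ by iterating $C\mapsto C\cap C^+\cap C^-$. In a smooth graph, every $\approx_k$-class is closed, since it is obtained from a singleton by repeatedly taking $k$ steps forwards and $k$ steps backwards.

Let $D^\ell[C]$ be the graph on $C$ whose edges are the pairs joined by a walk of length $\ell$ in $D$. If $C$ is closed and $f$ is a layered operation of $D$, then the restrictions of the layers $f_{\ell j}$ form a layered operation of $D^\ell[C]$. Therefore, a selector of period $d$ for $D^\ell[C]$ gives one of period $\ell d$ for $D$.

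Suppose now that $D$ is a counterexample to Theorem 7 with the fewest nodes.

**Step 1: Consequences of minimality.** The smooth part is closed, so $D$ is smooth. Let $V_0$ be a class from Lemma 12 in a tangled component of algebraic length $\ell$. The graph $D^\ell[V_0]$ is smooth and loopless. For large $k$, its relation $\approx_k$ is total, since it agrees with $\approx_{\ell k}$ in $D$. So it is connected and has algebraic length 1, and hence is tangled.

By minimality, $V_0=V$. Thus, $D$ is smooth, connected and loopless, and has algebraic length 1. Minimality also gives:

> (∗) If $C\subsetneq V$ is closed, then the smooth part of $D[C]$ has no closed oriented walk of net length 1.

Let $k\ge1$ be least such that $\approx_k$ is total. Write $E^k$ for the set of pairs joined by a walk of length $k$.

**Step 2: $E^k\ne V^2$.** Suppose otherwise. Then $k\ge2$, as $D$ is loopless. Let $C$ be a class of $\approx_{k-1}$, which is a proper closed set.

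Choose a node $z$ reached from $C$ in $k-1$ steps. Every node has a walk of length $k$ to $z$, and the second node of this walk lies in $C$. So every node has a successor in $C$, and $C$ contains a two-way infinite walk $(c_i)$.

Take a walk $c_1=b_0,b_1,\dots,b_k=c_k$. For $1\le i\le k$, both $b_i$ and $c_i$ reach $c_{i+k-1}$ in $k-1$ steps, so $b_i\in C$. The smooth part of $D[C]$ therefore contains walks of lengths $k$ and $k-1$ from $c_1$ to $c_k$. This contradicts (∗).

**Step 3: A relation with a center.** Say that $R\subseteq V^2$ is *invariant with offset $s$* if, for every layered operation $f$, we have $(f_0(\bar a),f_s(\bar b))\in R$ whenever all $(a_i,b_i)\in R$. The relation $E$ has offset 1. Inversion negates the offset, and composition adds offsets.

We first find an invariant $R\ne V^2$, with both projections equal to $V$, in which every two nodes have a common successor. Let $F$ be the relation of having a common $E^k$-successor. If $F=V^2$, take $R=E^k$. Otherwise, $F$ is reflexive, symmetric and connected, and we take the last of $F,F^2,F^4,\dots$ that differs from $V^2$.

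Next we find an invariant $S\ne V^2$ in which every node has a successor, and whose *center*

$$Z=\{x: (x,y)\in S\text{ for all }y\in V\}$$

is nonempty. If all of $V$ has a common $R$-successor, take $S=R^{-1}$.

Otherwise, take a smallest set with no common $R$-successor. It has at least three elements, so write it as a disjoint union $\{a,a'\}\cup A'$ with $A'\ne\emptyset$. Let $(x,y)\in S$ if $\{x,y\}\cup A'$ has a common $R$-successor. By idempotence, $S$ is invariant with offset 0. It is symmetric, it omits $(a,a')$, and its center contains $A'$.

In both cases $\emptyset\ne Z\ne V$, and idempotence shows that $Z$ is closed.

**Step 4: A projective or absorbing set.** For a layer $\varphi$, write $\varphi[i,C]=\varphi(V,\dots,V,C,V,\dots,V)$, with $C$ in position $i$. By idempotence, this set contains $C$. We use two notions.

- $C$ is *projective* if every layer $\varphi$ has a position $i$ with $\varphi[i,C]=C$. Such a set is closed.
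- $C$ is *absorbing* if it is closed and some layer $\varphi$ satisfies $\varphi(C,\dots,C,V,C,\dots,C)\subseteq C$ for every position of $V$.

We claim that some nonempty proper set is projective or absorbing. Define the *star product* levelwise by

$$(f*g)(\bar x_1,\dots,\bar x_n)=f(g(\bar x_1),\dots,g(\bar x_n)).$$

Layers are onto, so $(f*g)_0[(i,i'),X]=f_0[i,g_0[i',X]]$.

Suppose that no nonempty proper set is projective. Then each such set $X$ has a layered operation $t^X$ with $t^X_0[i,X]\supsetneq X$ for all $i$. At level 0, the star product of all the $t^X$ strictly enlarges every such $X$, in every position. Indeed, $X$ never shrinks on its way through the factors, and if it has not grown before reaching $t^X$, it grows there.

Let $s$ be the offset of $S$. Taking the star product of $|V|$ copies of this operation, and shifting, gives a layered operation $t$ with $t_s[i,\{y\}]=V$ for all $i$ and $y$.

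Now let all entries of $\bar x$, except possibly $x_i$, lie in $Z$. Choose $y$ with $(x_i,y)\in S$. By invariance, $t_0(\bar x)$ is $S$-related to every element of $t_s[i,\{y\}]=V$. Hence $Z$ is absorbing, and the claim follows.

By (1) and smoothness, an inclusion of either kind for $f_0$ and $C$ gives the same inclusion for $f_1$ and $C^+$, and for $f_{-1}$ and $C^-$. So both notions are preserved by $C\mapsto C^+$ and $C\mapsto C^-$. Since $\approx_k$ is total, a sequence of such steps leads from any nonempty set to $V$.

Stopping just before $V$ is first reached, we obtain a nonempty proper set $C$ that is projective or absorbing, and has $C^+=V$ or $C^-=V$. In particular, $C$ contains a two-way infinite walk. Fix this $C$.

**Step 5: One free position at a time.** We prove the following.

> (∗∗) For every $L$ there is a layered operation $t$ with this property: for each position $i$, there are $L$ consecutive levels $j$ at which $t_j(C,\dots,C,V,C,\dots,C)\subseteq C$, with $V$ in position $i$.

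Suppose that $C$ is absorbing. If either $f_j$ or $g_j$ witnesses absorption, then so does $(f*g)_j$, because $C$ is closed. So the star product of $L$ consecutive shifts of a witness satisfies (∗∗).

Suppose that $C$ is projective. For a layer $\varphi$, let $I(\varphi)=\{i:\varphi[i,C]=C\}$, which is nonempty. Say that a binary layered operation $g$ *separates* the pair of levels $(j,j')$ if $1\in I(g_j)$ and $2\in I(g_{j'})$.

Assume first that, for some $d\ge1$, nothing separates $(0,d)$. Let $f$ be any layered operation, and take $p\in I(f_0)$ and $q\in I(f_d)$. Then $p=q$. Otherwise, putting the second variable in position $q$ and the first variable in all other positions would separate $(0,d)$.

Hence $I(f_0)=I(f_d)$, and this set is a singleton. Let $\xi(\varphi)$ be the element of $I(\varphi)$. Then (S1) holds. Condition (S2) holds because $\pi(I(\varphi))\subseteq I(\psi)$. So $D$ has a selector, contrary to its choice.

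By shifting and swapping variables, every pair of distinct levels $(j,j')$ is therefore separated by some $g^{j,j'}$. For binary layered operations, define

$$(g\wedge g')(x,y)=g(g'(x,y),y),\qquad (g\vee g')(x,y)=g(x,g'(x,y)).$$

Since the sets $I$ are nonempty, the following hold at each level:

- $I(g\wedge g')$ contains 1 if both $I(g)$ and $I(g')$ do, and contains 2 if either does;
- $I(g\vee g')$ contains 1 if either does, and contains 2 if both do.

Take disjoint intervals $J,J'$ of $L$ levels each, and put $t=\bigvee_{j\in J}\bigwedge_{j'\in J'}g^{j,j'}$, bracketed in any way. Then $t_j(C,V)\subseteq C$ on $J$, and $t_j(V,C)\subseteq C$ on $J'$. This proves (∗∗).

**Step 6: The contradiction.** Let $D'$ be the smooth part of $D[C]$. Call two-way infinite walks $u,u'$ in $C$ *aligned* if $u_j$ and $u'_j$ are joined by an oriented walk of net length 0 in $D'$. This does not depend on $j$, and is an equivalence relation.

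Let $w$ be a two-way infinite walk in $C$, and put $w'_j=w_{j+1}$. Take $t$, of arity $n$, from (∗∗) with $L=k+2|V|+1$. For $0\le i\le n$, define

$$u^i_j=t_j(w'_j,\dots,w'_j,w_j,\dots,w_j),$$

with $i$ copies of $w'_j$. Each $u^i$ is a walk in $C$, and $u^0=w$, $u^n=w'$. We show that $u^{i-1}$ and $u^i$ are aligned.

Write the interval that (∗∗) gives for position $i$ as $[j-|V|,\ j+k+|V|]$. Since $w_j\approx_k w'_j$, there is an oriented walk in $D$ from $w_j$ to $w'_j$ that starts and ends at level $j$ and stays within the levels $[j,j+k]$. Here forward steps raise the level by 1 and backward steps lower it by 1. Replace each node $v$ of this walk, at level $e$, by

$$t_e(w'_e,\dots,w'_e,v,w_e,\dots,w_e),$$

with $v$ in position $i$. By (1), the result is an oriented walk of net length 0 from $u^{i-1}_j$ to $u^i_j$.

This walk lies in $D'$. To see this, extend $v$ to a walk in $D$ with $|V|$ steps on each side, and apply the same replacement. By (∗∗), the resulting walk lies in $C$. A node repeats on each side, so its middle node lies on a two-way infinite walk in $C$.

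Thus, $w$ and $w'$ are aligned, and $D'$ has an oriented walk of net length 0 from $w_1$ to $w_0$. Adding the edge $(w_0,w_1)$ contradicts (∗). ◀

## C Proof of Theorem 8

Let $B=(V,E)$ have a selector $\xi$ of period $d$. Put $h=d+|V|^{|V|^3}$ and $r=h+1$.

The choice of $h$ has the following consequence. Suppose that idempotent ternary maps $f_{-h},\dots,f_h$ satisfy (1). Some map repeats among $f_{-h},\dots,f_0$, and some map repeats among $f_d,\dots,f_h$. So $f_0,\dots,f_d$ extends to a layered operation.

**The Window Graph.** A node of $W(Y)$, called a *window*, is a sequence $x=(x_{-h},\dots,x_{h+d})$ of nodes of $Y$ in which every pair $(x_i,x_{i+d})$ is an edge. There is an edge from $x$ to $x'$ when $x'_i=x_{i+1}$ for all $-h\le i<h+d$. The operation $W$ takes polynomial time and commutes with products. (If there are no windows, Part 1 is trivial.)

If $Y$ is primitive, then $W(Y)$ is smooth and strongly connected. To join two windows, place them far apart and fill each residue class modulo $d$ with a walk of the required length.

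**The Graph $T$.** Let the circuit have inputs $U$ and $U'$, where $U'$ consists of primed copies of the variables in $U$. Each Boolean gate can be expressed, using auxiliary variables, by clauses stating that exactly one of three entries is true [20]. We thus obtain a conjunction of such clauses, of polynomial size. An assignment to $U\cup U'$ extends to a satisfying assignment exactly when it is an edge of $Q$.

We use the standard gadgets made of function tables (see [4]), spread over levels. The graph $T$ has three kinds of parts:

- a copy of $B$, whose nodes we call *pins*;
- nodes $(u,a,b)$, for $a,b\in V$ and every variable $u$ that is auxiliary or in $U$;
- nodes $(\kappa,\bar a,j)$, for every clause $\kappa$, $\bar a\in V^3$ and $-h\le j\le h$, with an edge from $(\kappa,\bar a,j)$ to $(\kappa,\bar b,j+1)$ whenever all $(a_p,b_p)\in E$.

Identify all nodes $(u,a,a)$ and $(\kappa,(a,a,a),j)$ with the pin $a$. Let $e_p(a,b)$ be the triple with $b$ in position $p$ and $a$ elsewhere. For all $a,b\in V$, make these further identifications:

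- if entry $p$ of $\kappa$ is an unprimed variable $u$, identify $(\kappa,e_p(a,b),0)$ with $(u,a,b)$;
- if entry $p$ of $\kappa$ is a primed variable $u'$, identify $(\kappa,e_p(a,b),d)$ with $(u,a,b)$.

**Proof of Part 1.** Let $\beta:Y\to Q$. For every edge $(y,y')$ of $Y$, fix a satisfying assignment $\sigma(y,y')$ that extends $(\beta(y),\beta(y'))$. Define $\Psi(x,\cdot)$ for a window $x$ as follows.

- A pin $a$ is sent to $a$.
- The node $(u,a,b)$ is sent to $b$ if $u$ is true in $\sigma(x_0,x_d)$, and to $a$ otherwise.
- The node $(\kappa,\bar a,j)$ is sent to $a_p$, where $p$ is the true entry of $\kappa$ under $\sigma(x_{-j},x_{d-j})$.

This respects the identifications. For pins and at level 0, that is immediate. At level $d$, the value of $u'$ in $\sigma(x_{-d},x_0)$ equals the value of $u$ in $\sigma(x_0,x_d)$, since both are given by $\beta(x_0)$.

Edges of the copy of $B$ are preserved. Consider an edge $(x,x')$ of $W(Y)$ and an edge from $(\kappa,\bar a,j)$ to $(\kappa,\bar b,j+1)$. We have $x'_{-j-1}=x_{-j}$ and $x'_{d-j-1}=x_{d-j}$. So both ends use the same entry $p$, and their images form the edge $(a_p,b_p)$.

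**Proof of Part 2.** Let $\Psi:W(Y)\times T\to B$, and let $\psi_x:V\to V$ be the restriction of $\Psi(x,\cdot)$ to the pins. For every edge $(x,x')$, the pair $(\psi_x,\psi_{x'})$, applied coordinatewise, maps $E$ into $E$. We first arrange that every $\psi_x$ is the identity.

Every increasing sequence of $2h+d+1$ nodes of $TT_N$ is a window. Color it by $\psi_x$. By Ramsey's theorem, for a suitable constant $N$ there is a homogeneous set of $2h+d+2$ nodes. It gives two adjacent windows with the same map. This map is an endomorphism of the core $B$, and so is an automorphism. After composing $\Psi$ with its inverse, we have a window $x^0$ with $\psi_{x^0}=\mathrm{id}$.

Any window lies on a closed walk $x^0,x^1,\dots,x^n=x^0$. Write $\psi_i$ for $\psi_{x^i}$. Composing the pairs $(\psi_i,\psi_{i+1})$ shows that

$$(\psi_0\psi_1\cdots\psi_{n-1},\ \ \psi_1\cdots\psi_{n-1}\psi_n)$$

maps $E$ into $E$. Since $\psi_0=\psi_n=\mathrm{id}$, its two coordinates are the same map. This map is an endomorphism, and hence a bijection. Therefore, every $\psi_x$ is a bijection.

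For an edge $(x,x')$, the pair $(\psi_x,\psi_{x'})$ is now an injection of the finite set $E$ into itself. So its inverse also maps $E$ into $E$. Replace $\Psi(x,t)$ by $\psi_x^{-1}(\Psi(x,t))$. The result is again a homomorphism, and it sends $(x,a)$ to $a$ for every pin $a$.

Call an unprimed variable $u$ *true at $x$* if the map $(a,b)\mapsto\Psi(x,(u,a,b))$ is a layer on which $\xi$ takes the value 2. Let $\mu(x)$ be the node of $Q$ given by the values of $U$ at $x$.

Consider any walk of length $d$ in $W(Y)$, and extend it to a walk $z^{-h},\dots,z^h$ in which it runs from $z^0$ to $z^d$. For a clause $\kappa$, put

$$f_j(\bar a)=\Psi(z^j,(\kappa,\bar a,j)).$$

These maps are idempotent and satisfy (1). By the choice of $h$ and (S1), we have $\xi(f_0)=\xi(f_d)=p$ for some $p$.

Evaluate unprimed variables at $z^0$, and give each $u'$ the value of $u$ at $z^d$. By (S2) and the identifications, entry $q$ of $\kappa$ is true exactly when $q=p$. So all clauses hold, and $(\mu(z^0),\mu(z^d))$ is an edge of $Q$.

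Finally, for a walk $y_{-r},\dots,y_r$ in $Y$, define $\nu(y_{-r},\dots,y_r)=\mu(x)$, where $x_i=y_{\lfloor i/d\rfloor}$. Advancing the walk by one step moves $x$ along a walk of length $d$ in $W(Y)$. Thus, $\nu$ witnesses $Y\to_rQ$. ◀

## D Proofs of Theorems 9 and 10

**Proof of Theorem 9.** Increasing $r$ or $N$ only strengthens the claim, so assume that $r$ is a positive multiple of 3 and that $N\ge3$. Put $\lambda=2r+1$ and $L=\lambda+2r$. Note that $L<2\lambda$.

*The graphs $Y_i$.* There is a *base node* for each node and each edge of $A_i$. Add the following.

- Through each node $a$ of $A_i$, add a private directed cycle of length 2.
- Through each edge $e$ of $A_i$, add a private directed cycle of length 3.
- For $e=(a,a')$, add directed paths of length $\lambda$ from $a$ to $e$ and from $e$ to $a'$.
- Add a copy of $TT_N$, with directed paths of length $\lambda$ from every base node to its first node, and from its last node to every base node.

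All paths have fresh inner nodes. The graph $Y_i$ is strongly connected and has cycles of lengths $2\lambda+1$ and $2\lambda+2$, so it is primitive. Its only cycles shorter than $2\lambda$ are the private ones.

Hence, a node $y$ of $Y$ lies on a closed walk of length 2 exactly when all its coordinates lie on private 2-cycles. These determine a node of $A$, the *address* of $y$. Similarly, a node on a closed walk of length 3 has an edge of $A$ as its address. Other nodes have no address.

*The graph $Q$.* A *valid tuple* is a tuple $(y,F_0,\dots,F_L)$, where $y$ is a node of $Y$ and each $F_j$ is a set of nodes and edges of $A_0$, such that:

- **(Q1)** if $y$ lies on a closed walk of length 2, then $F_0$ contains a node, and if it lies on one of length 3, then $F_0$ contains an edge;
- **(Q2)** every node in $F_L$ is the tail of every edge in $F_0$, and every node in $F_0$ is the head of every edge in $F_L$.

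There is an edge from $(y,\bar F)$ to $(y',\bar F')$ when both are valid, $(y,y')$ is an edge of $Y$, and $F_j\subseteq F'_{j+1}$ for all $j<L$. Tuples have encodings of polynomial length, and strings that do not encode valid tuples are isolated. Conditions on $Y$ can be tested coordinatewise, so a circuit for $Q$ can be built in polynomial time.

*Part 1.* Let $\eta:A\to A_0$, acting on both nodes and edges. Let $F_j(y)$ consist of the $\eta$-images of the addresses of all nodes that have a walk of length $j$ to $y$. Then (Q1) and the edge conditions hold.

A walk of length $L<2\lambda$ between different private cycles of $Y_i$ uses exactly one path of length $\lambda$. So if a walk of length $L$ in $Y$ leads from a node with address $a$ to one with address $e$, then $a$ is the tail of $e$. In the opposite direction, $a$ is the head of $e$. This gives (Q2). Hence, $y\mapsto(y,F_0(y),\dots,F_L(y))$ is a homomorphism.

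*Part 2.* Let $\nu$ witness $Y\to_rQ$. Each node or edge $c$ of $A$ gives a tuple of base nodes in $Y$. Let $\omega_c$ be the walk of length $2r$ that starts at this tuple and follows the private cycles. Since 6 divides $2r$, it ends where it starts.

Sliding $\omega_c$ around its cycle shows that $\nu(\omega_c)$ lies on a closed walk in $Q$, of length 2 if $c$ is a node and of length 3 if $c$ is an edge. Its first component lies on such a walk in $Y$. By (Q1), we can choose $\eta(c)$ from its set $F_0$, a node in the first case and an edge in the second.

Let $e=(a,a')$ be an edge of $A$. Follow $\omega_a$, then the paths of length $\lambda$ from $a$ to $e$, and then $\omega_e$. This gives a walk of length $2r+\lambda=L$ in $Q$ from $\nu(\omega_a)$ to $\nu(\omega_e)$. So $\eta(a)$ belongs to the set $F_L$ of $\nu(\omega_e)$, and by (Q2) it is the tail of $\eta(e)$. In the same way, $\eta(a')$ is the head of $\eta(e)$. Hence $A\to A_0$. ◀

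**Proof of Theorem 10.** Let $A_1,\dots,A_m$ be directed cycles whose lengths are the first $m$ odd primes, and let $A_0=C_2$. Then $A$ is an odd directed cycle with at least $3^m$ edges. It does not map to $A_0$, but it does once any edge is deleted. The reduction of Theorem 5 therefore gives a satisfiable instance, of size polynomial in $m$.

Let $P$ be a pattern with fewer than $3^m/(2h+d+1)$ nodes that embeds in all positive examples. Fix a homomorphism $P\to W(Y)\times T$, and let $Y'$ be the subgraph of $Y$ induced by the entries of the windows it uses. Then $P\to W(Y')\times T$.

The graph $Y'$ has fewer than $3^m$ nodes, so some edge of $A$ is not the address of any of them. Delete this edge, and let $\eta$ map the rest of $A$ to $A_0$. The construction in Part 1 above, using only walks in $Y'$, gives $Y'\to Q$. By Theorem 8(1), $W(Y')\times T\to H$. So $P\to H$, and $P$ is not a satisfying pattern. ◀
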